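# Elastic Representation in the Worst Group: A Sharp Lower Bound for Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularization is an appealing way to protect minority groups because it needs no group annotations. Elastic Representation (ElRep) follows this route, but its risk guarantee, stated for a linear model, concerns only the average over domains. We determine its worst-group excess risk in that model. There are $T\ge2$ domains with $n$ subgaussian samples each, Gaussian noise, a shared coefficient vector of bounded $\ell_1$ norm, and covariances dominated by one matrix of bounded trace. The dimension is unrestricted. With these bounds and the noise level fixed and $n$ large, the worst-case risk of optimally tuned ElRep has exact order

$$\min\{T^{1/6}n^{-2/3},\ n^{-1/2}\}.$$

The lower bound holds even if the penalties are chosen with knowledge of the data and the truth. It shows that correctly labeled majority data can harm a minority by a polynomial factor. The harm is avoidable: the minimax rate is $n^{-2/3}$, and smoothing the $\ell_1$ penalty attains it without group labels.

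## 1 INTRODUCTION

A model that is accurate on pooled data may predict poorly on a small group, particularly when features are correlated differently in that group than in the majority. Wen et al. (2025) propose Elastic Representation (ElRep), which penalizes the nuclear and Frobenius norms of a learned representation, and report better worst-group accuracy on several benchmarks. Their theory studies a linear version, the elastic net (Zou and Hastie, 2005), trained on $T$ domains of $n$ samples each.

Their Theorem 5.1 bounds the domain-averaged excess risk by $\tilde O((nT)^{-1/2})$. For the worst domain, this implies only $\tilde O((T/n)^{1/2})$, which does not vanish once $T\ge n$. Their Proposition 5.2 shows that the quadratic penalty helps retain two correlated features, but does not translate this into a risk bound. How much group robustness the method can deliver is therefore left open.

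We answer this question for the linear model. The obstacle is an interaction between the majority's noise and the flat faces of the $\ell_1$ ball. A penalty weak enough to preserve the minority's signal lets the majority's noise activate irrelevant features. Weight can then move among these features at no $\ell_1$ cost, and the estimator uses this freedom to overfit the minority.

Our contributions are as follows. The rates are worst-case over the model of Section 3.1, for fixed model constants, large $n$, and any $T\ge2$.

1. We construct a Gaussian instance on which *every tuning* of ElRep has minority risk at least of order $\min\{T^{1/6}n^{-2/3},n^{-1/2}\}$. With the $\ell_1$ penalty alone, the lower bound rises to $\min\{T^{1/6}n^{-2/3},1\}$.
2. We prove a *matching upper bound* for ElRep, with no logarithmic factors. Its main tool is a tail bound for coefficients fitted to pure noise that holds for every design.
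3. We show that the minimax rate is $n^{-2/3}$ and that a smoothed, still convex, objective attains it *without group labels*.

Section 2 reviews related work, and Section 3 sets up the problem. Section 4 gives the hard instance, Section 5 shows that it is extremal and how to overcome it, and Section 6 concludes.

## 2 RELATED LITERATURE

Two lines of work are relevant: the effect of majority data on minority groups, and penalized regression under covariate shift.

Discarding majority data often improves worst-group accuracy (Sagawa et al., 2020; Idrissi et al., 2022). Chaudhuri et al. (2023) explain this for maximum-margin classifiers through the tails of the data, and Chatterji et al. (2022) prove the optimality of undersampling in nonparametric classification settings. Maity et al. (2022) find a benefit for ridgeless regression when the groups have different coefficients. In our example, all groups share one regression function and one noise level, and the penalties are tuned optimally.

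Under covariate shift with bounded likelihood ratios, Ma et al. (2023) show that unweighted kernel ridge regression is nearly minimax for regular kernels, provided the penalty is reduced according to the shift. We use the same tuning principle, and the $n^{-1/2}$ branch of our upper bound is an analogue of their result. Correlated designs are also known to force slow in-sample prediction rates on the lasso and other separable penalties (Foygel and Srebro, 2011; Zhang et al., 2017). Those lower bounds concern the overall error under hard sparsity.

The closest study is by Pathak and Ma (2024). They show that the lasso can be polynomially suboptimal in $\ell_2$ loss under every data-dependent tuning, using orthogonal columns of unequal norms. For an $\ell_1$ ball of radius $R$, $N$ samples, $d$ features and normalized Gram matrix at least $I/B$, their lower bound is $R^2\min\{1,(\sigma^2B\sqrt d/(R^2N))^{2/3}\}$. An isotropic minority corresponds to $B=T$ and $N=nT$, and the bound then does not grow with $T$. The growth we find requires correlated features, survives column normalization and an added quadratic penalty, and is matched by an upper bound.

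## 3 METHODOLOGY

### 3.1 Preliminaries and Notations

Domain $t\in\{1,\dots,T\}$ supplies a matrix $X_t\in\mathbb R^{n\times d}$ with rows drawn from a mean-zero distribution $p_t$ with covariance $\Sigma_t$. Its labels are

$$Y_t=X_t\theta^*+Z_t,\qquad Z_t\sim\mathcal N(0,\sigma^2I_n).$$

All rows and noise vectors are independent. Stacking the domains gives $X,Y,Z$ with $N=nT$ rows. We use the assumptions of Wen et al. (2025), written so that covariances may be singular.

**Assumption 3.1.** $\|\theta^*\|_1\le R$, and some $\Sigma$ with $\mathrm{Tr}(\Sigma)\le\tau$ satisfies $\Sigma_t\preceq\Sigma$ for all $t$.

**Assumption 3.2.** For some $\rho\ge1$ and all $t,v$, we have $\mathbb E_{p_t}e^{\langle v,x\rangle}\le e^{\rho^2v^\top\Sigma_tv/2}$.

An *instance* is a choice of $d,p_1,\dots,p_T,\theta^*$ satisfying both assumptions. With $\|v\|_A^2=v^\top Av$, the group and worst-group excess risks are

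$$\mathcal R_t(\theta)=\|\theta-\theta^*\|_{\Sigma_t}^2,\qquad \mathcal R_{\rm wg}(\theta)=\max_t\mathcal R_t(\theta).$$

The latter is also the largest risk over all test mixtures of the domains. Our bounds depend on

$$s=\frac{nR^2\tau}{\sigma^2},\qquad K=\min\{T^{1/6}s^{1/3},\ s^{1/2}\}.$$

We work in the range $1\le s\le n^{3/2}$, which includes any fixed positive $\sigma,R,\tau$ once $n$ is large. Constants $c,C>0$ are absolute, and $C_\rho$ depends only on $\rho$. Unmarked vector norms are Euclidean.

### 3.2 Elastic Representation and Its Smoothed Version

In this model, ElRep is a minimizer of

$$\tfrac12\|Y-X\theta\|^2+\lambda_1\|\theta\|_1+\tfrac{\lambda_2}{2}\|\theta\|^2.\tag{1}$$

Wen et al. use this form in their Proposition 5.2 and an unsquared $\ell_2$ norm in their Theorem 5.1. Our lower bound covers both.

*Smoothed ElRep* replaces the absolute value by the pseudo-Huber function (Charbonnier et al., 1997):

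$$\tfrac12\|Y-X\theta\|^2+\sum_j\sqrt{\sigma^4+\lambda_1^2\theta_j^2}+\tfrac{\lambda_2}{2}\|\theta\|^2.\tag{2}$$

Neither objective uses group labels. Tuning at *level* $k$ means $\lambda_1=k\sigma^2/R$ and $\lambda_2=k\sigma^2/R^2$.

### 3.3 Thought Experiment

The following heuristic explains the exponent $1/6$. Let $\sigma=R=1$, and consider two irrelevant features that are equal in the majority and opposite in the minority. The majority sees only the sum $u$ of their coefficients, and the minority sees only the difference $v$. Their $\ell_1$ norm is $\max\{|u|,|v|\}$.

Keeping the minority's squared bias below $k/n$ requires $\lambda_1\lesssim k$. If the columns have norm about $k$, the majority's noise then produces $|u|\approx1/k$. As a result, $v$ is free of $\ell_1$ cost up to size $1/k$.

On the minority, these columns have norm $k/\sqrt T$, so $\sqrt T$ such pairs can fit one direction of its noise. The trace bound allows about $sT/k^2$ pairs, and hence $s\sqrt T/k^2$ overfitted directions, each costing $1/n$. Balancing this against the bias gives $k=T^{1/6}s^{1/3}$.

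## 4 A HARD INSTANCE

**Data generating process.** Rescale so that $\sigma=R=1$ and $\tau=s/n$. Given integers $k,m$, let

$$D=km,\qquad a=k/\sqrt N,\qquad a_0=\sqrt{k/n},\qquad b\ge a_0.$$

Features come in pairs $j=0,\dots,D$. Split $\{1,\dots,D\}$ into blocks $I_1,\dots,I_k$ of size $m$. Each sample is built from fresh independent standard Gaussians $\eta_*,\eta_0,\dots,\eta_k$ and $\xi_1,\dots,\xi_D$:

| | Pair $0$ | Pair $j\in I_l$ |
|---|---|---|
| Domain $1$ (minority) | $(b\eta_*+a_0\eta_0,\ b\eta_*-a_0\eta_0)$ | $(a\eta_l,\ -a\eta_l)$ |
| Domains $2,\dots,T$ (majority) | $(0,0)$ | $(a\xi_j,\ a\xi_j)$ |
| True coefficients | $(1/2,-1/2)$ | $(0,0)$ |

The values of $k,m,b$ are given in Appendix A.

**Results.** With high probability, all tunings fail on the same sample.

**Theorem 4.1.** *There are absolute constants $c,s_0>0$ such that the following hold for $T\ge2$ and $s_0\le s\le n^{3/2}$.*

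*(a) There is a Gaussian instance on which, with probability at least $0.9$, every minimizer $\hat\theta$ of (1), for every $\lambda_1,\lambda_2\ge0$, satisfies*

$$\mathcal R_1(\hat\theta)\ge c\,\frac{\sigma^2}{n}K.$$

*The same holds if the $\ell_2$ penalty is unsquared, or if the columns of $X$ are rescaled to equal norms for fitting.*

*(b) There is a Gaussian instance on which, with probability at least $0.9$, every minimizer of (1) with $\lambda_2=0$, for every $\lambda_1\ge0$, satisfies*

$$\mathcal R_1(\hat\theta)\ge c\,\frac{\sigma^2}{n}\min\{T^{1/6}s^{1/3},\,s,\,n\}.$$

The proof is in Appendix A. Because the conclusion is simultaneous in the penalties, tuning on a group-labeled validation set cannot avoid it. For fixed $\sigma,R,\tau$ and $T\ge n^4$, part (b) shows that the lasso can be inconsistent on the minority under every tuning.

## 5 THEORETICAL ANALYSIS

We now show that 1) no instance is worse for ElRep by more than a constant factor, and 2) smoothing removes the dependence on $T$. The proofs are in Appendix B.

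### 5.1 Worst-Group Prediction

**Theorem 5.1.** *Under Assumptions 3.1 and 3.2, for any $T\ge1$ and $1\le s\le n^{3/2}$, ElRep at level $K$ satisfies*

$$\mathbb E\,\mathcal R_{\rm wg}(\hat\theta)\le C_\rho\frac{\sigma^2}{n}K.$$

Theorems 4.1(a) and 5.1 identify the worst-case rate of ElRep. Together with Theorem 4.1(b), they also support the intuition of Wen et al. that the quadratic penalty matters. With it, the risk is at most $C_\rho\sigma R\sqrt{\tau/n}$ for all $T$. Without it, the risk need not vanish.

The theorems also quantify the benefit of subsampling. In the hard instance, $p_2=\dots=p_T$. ElRep trained on domains 1 and 2 alone therefore has expected worst-group risk $O(\sigma^2s^{1/3}/n)$ over all $T$ domains. Adding the remaining data raises this risk by a factor at least of order $\min\{T,s\}^{1/6}$, even after retuning.

The next result shows that this loss requires correlation between features.

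**Proposition 5.2.** *In the setting of Theorem 5.1, suppose also that $\Sigma_t\preceq\gamma\,\mathrm{diag}(\Sigma_t)$ for all $t$, where $\gamma\ge1$. Then ElRep at level $(\gamma s)^{1/3}$ satisfies*

$$\mathbb E\,\mathcal R_{\rm wg}(\hat\theta)\le C_\rho\frac{\sigma^2}{n}(\gamma s)^{1/3}.$$

Uncorrelated features have $\gamma=1$. For $T\le s$, the instance of Theorem 4.1(a) has $\gamma=2m=O(\sqrt T)$, so the power of $\gamma$ cannot be lowered.

### 5.2 Optimal Prediction without Group Labels

**Theorem 5.3.** *Under Assumptions 3.1 and 3.2, for any $T\ge1$ and $1\le s\le n^{3/2}$, smoothed ElRep at level $s^{1/3}$ satisfies*

$$\mathbb E\,\mathcal R_{\rm wg}(\hat\theta)\le C_\rho\frac{\sigma^2}{n}s^{1/3}.$$

*Conversely, every estimator, even one given the group labels and all $p_t$, has expected worst-group risk at least $c\sigma^2s^{1/3}/n$ on some Gaussian instance.*

Coefficients fitted to pure noise have exponential tails at scale $\sigma^2/\lambda_1$, whatever the design (Lemma B.1). The penalty in (2) is curved on exactly this scale, which removes the free directions of Section 3.3. The price is that its solutions are no longer exactly sparse.

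## 6 CONCLUSION

In the multi-domain linear model with $s_0\le s\le n^{3/2}$, optimally tuned ElRep misses the minimax worst-group risk by a factor of exact order $\min\{T,s\}^{1/6}$. The quadratic penalty caps the loss, and smoothing the $\ell_1$ penalty removes it. Our upper bounds use $\sigma,R,\tau,n$ for tuning. The results do not cover deep representations or combinations of ElRep with group-reweighted losses.

## References

Bellec, P. C. and Tsybakov, A. B. (2017). Bounds on the prediction error of penalized least squares estimators with convex penalty. In *Modern Problems of Stochastic Analysis and Statistics*.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Charbonnier, P., Blanc-Féraud, L., Aubert, G., and Barlaud, M. (1997). Deterministic edge-preserving regularization in computed imaging. *IEEE Transactions on Image Processing*.

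Chatterji, N. S., Haque, S., and Hashimoto, T. (2022). Undersampling is a minimax optimal robustness intervention in nonparametric classification. arXiv:2205.13094.

Chaudhuri, K., Ahuja, K., Arjovsky, M., and Lopez-Paz, D. (2023). Why does throwing away data improve worst-group error? *ICML*.

de la Peña, V. H., Klass, M. J., and Lai, T. L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability*.

Foygel, R. and Srebro, N. (2011). Fast-rate and optimistic-rate error bounds for L1-regularized regression. arXiv:1108.0373.

Idrissi, B. Y., Arjovsky, M., Pezeshki, M., and Lopez-Paz, D. (2022). Simple data balancing achieves competitive worst-group-accuracy. *CLeaR*.

Liaw, C., Mehrabian, A., Plan, Y., and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*.

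Ma, C., Pathak, R., and Wainwright, M. J. (2023). Optimally tackling covariate shift in RKHS-based nonparametric regression. *Annals of Statistics*.

Maity, S., Roy, S., Xue, S., Yurochkin, M., and Sun, Y. (2022). How does overparametrization affect performance on minority groups? arXiv:2206.03515.

Pathak, R. and Ma, C. (2024). On the design-dependent suboptimality of the Lasso. arXiv:2402.00382.

Sagawa, S., Raghunathan, A., Koh, P. W., and Liang, P. (2020). An investigation of why overparameterization exacerbates spurious correlations. *ICML*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wen, T., Wang, Z., Zhang, Q., and Lei, Q. (2025). Elastic Representation: Mitigating spurious correlations for group robustness. *AISTATS*. arXiv:2502.09850.

Zhang, Y., Wainwright, M. J., and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electronic Journal of Statistics*.

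Zou, H. and Hastie, T. (2005). Regularization and variable selection via the elastic net. *Journal of the Royal Statistical Society, Series B*.

## A Proof of Theorem 4.1

In both appendices, we replace $(x,y,\theta)$ by $(Rx/\sigma,y/\sigma,\theta/R)$. This divides all risks by $\sigma^2$ and gives $\sigma=R=1$ and $\tau=s/n$.

We first identify a good event. Let $M=N-n\ge N/2$. Collect the minority's variables $\eta$ in $H\in\mathbb R^{n\times(k+2)}$ and the majority's variables $\xi$ in $\Xi\in\mathbb R^{M\times D}$. With $Z'$ the majority's noise, set

$$g=H^\top Z_1/\sqrt n,\qquad g'=\Xi^\top Z'/\sqrt M,\qquad\varepsilon=10^{-4}.$$

**Lemma A.1.** *There are absolute constants $k_0\ge40$ and $0<c_0\le1/8$ such that, if $k_0\le k\le c_0n$ and $m\le T$, the following hold together with probability at least $0.9$.*

1. *$\|H\|_{\rm op}^2\le4n$ and $\|\Xi^\top\Xi/M-I\|_{\rm op}\le\varepsilon$.*
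2. *$|g_0|\le\varepsilon\sqrt k$ and $\|g'\|\le2\sqrt D$.*
3. *At least 90% of $g_1,\dots,g_k$, and at least 90% of $g'_1,\dots,g'_D$, have absolute value at least $0.1$.*
4. *If $n(b^2+a_0^2)=k^2$, every column of $X$ has squared norm in $[0.7k^2,1.4k^2]$.*

*Proof.* The singular values of $\Xi$ lie within $2\sqrt D$ of $\sqrt M$ with probability at least $1-2e^{-D/2}$, and the analogous statement holds for $H$. Since $D/M\le2c_0$, this gives item 1.

Conditionally on the noise, $g$ and $g'$ have independent centered Gaussian entries, with variances $\|Z_1\|^2/n$ and $\|Z'\|^2/M$. These variances concentrate at 1. Items 2 and 3 follow from Chebyshev's inequality and $\mathbb P(|\mathcal N(0,1)|\ge0.1)>0.92$.

In item 4, the two columns of pair 0 have squared norms distributed as $k^2\chi_n^2/n$. The other $2D\le N$ columns have squared norms distributed as $k^2\chi_N^2/N$. Apply the exponential tail bound for $\chi^2$ variables and a union bound.

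Once $c_0$ is small enough, all failure probabilities tend to zero uniformly as $k_0\to\infty$. ∎

*Proof of Theorem 4.1.* **Parameters.** For part (a), choose

$$k=\lfloor K/4\rfloor,\qquad m=\lceil\max\{\sqrt T,T/k\}\rceil,\qquad b^2=(k^2-k)/n.$$

For part (b), choose

$$k=\lfloor c_0\min\{T^{1/6}s^{1/3},s,n\}\rfloor,\qquad m=\lceil\sqrt T\rceil,\qquad b=a_0.$$

Since $n\ge s^{2/3}$, both choices meet the conditions of Lemma A.1 when $s_0$ is large. Take $\Sigma=\Sigma_1+\Sigma_2$. Then

$$n\,\mathrm{Tr}(\Sigma)=2n(b^2+a_0^2)+4k^3m/T.$$

This is at most $2k^2+8\max\{k^3/\sqrt T,k^2\}\le s$ in (a), and at most $4k+8k^3/\sqrt T\le s$ in (b). Both assumptions therefore hold, with $\rho=1$. From now on, we work on the event of Lemma A.1.

To cover rescaled columns, we allow each coordinate its own two penalty parameters, lying in $[\lambda_1,2\lambda_1]$ and $[\lambda_2,2\lambda_2]$. We require them to agree within each pair $j\ge1$, where we call them $\lambda_{1j},\lambda_{2j}$. Column rescaling in (a) has this form, by item 4 and because the two columns of such a pair have equal norms.

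Let $(\theta_{j1},\theta_{j2})_j$ be any minimizer, and put

$$u_j=\theta_{j1}+\theta_{j2},\qquad v_j=\theta_{j1}-\theta_{j2},\qquad w_l=\sum_{j\in I_l}v_j.$$

Its minority risk is $\|e\|^2$, where

$$e=(bu_0,\ a_0(v_0-1),\ aw_1,\dots,aw_k).$$

With $u=(u_1,\dots,u_D)$, the minority and majority residuals are $Z_1-He$ and $Z'-a\Xi u$. Suppose, for a contradiction, that $\|e\|^2\le\varepsilon^2k/n$.

**Step 1: the penalties are small.** Let $\beta=H^\top(Z_1-He)/\sqrt n$. By item 1,

$$\|\beta-g\|\le4\sqrt n\,\|e\|\le4\varepsilon\sqrt k.\tag{3}$$

The bound on $e$ also gives $|u_0|\le\varepsilon$ and $|v_0-1|\le\varepsilon$, so $\theta_{01}>0>\theta_{02}$. Subtracting the optimality conditions of these two coordinates, and using (3) and item 2, gives

$$2\lambda_1+\lambda_2v_0\le2\sqrt k\,\beta_0\le10\varepsilon k.$$

Hence $\lambda_{1j}\le10\varepsilon k$ and $\lambda_{2j}\le40\varepsilon k$ for all $j\ge1$.

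**Step 2: the majority's noise activates most pairs.** Put $A=a\Xi^\top(Z'-a\Xi u)$ and $B_l=k\beta_l/\sqrt T$. For $j\in I_l$, the sum and difference of the two optimality conditions are

$$2A_j=\lambda_{1j}(\zeta_{j1}+\zeta_{j2})+\lambda_{2j}u_j,\qquad 2B_l=\lambda_{1j}(\zeta_{j1}-\zeta_{j2})+\lambda_{2j}v_j,\tag{4}$$

where $\zeta_{ji}$ is a subgradient of $|\cdot|$ at $\theta_{ji}$.

Let $\mu=a\sqrt M\in[k/\sqrt2,k]$. Step 1 and $k\ge40$ give $|A_j|/\mu\le15\varepsilon+\varepsilon|\mu u_j|$. By the definition of $A$,

$$g'-\mu u=A/\mu+(\Xi^\top\Xi/M-I)\mu u.$$

Therefore

$$\|g'-\mu u\|\le15\varepsilon\sqrt D+2\varepsilon\|\mu u\|\le19\varepsilon\sqrt D+2\varepsilon\|g'-\mu u\|,$$

so $\|g'-\mu u\|\le20\varepsilon\sqrt D$. Fewer than $0.1D$ entries of $g'-\mu u$ can thus exceed $0.05$ in absolute value. By item 3, at least $0.8D$ pairs satisfy $|u_j|\ge1/(20k)$. Call these pairs *active*.

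At most $0.4k$ blocks contain fewer than $m/2$ active pairs. By (3) and item 3, at most $0.2k$ blocks have $|\beta_l|<0.05$. So at least $0.4k$ blocks contain at least $m/2$ active pairs and satisfy $|B_l|\ge k/(20\sqrt T)$.

**Step 3: each such block overfits the minority.** Fix one of these blocks. By monotonicity of subgradients, $(\zeta_{j1}-\zeta_{j2})v_j\ge0$. Thus (4) gives $B_lv_j\ge0$ for all $j\in I_l$, and there is no cancellation in $w_l$. For an active pair, there are two cases.

- If $\theta_{j1}\theta_{j2}\le0$, then $|v_j|\ge|u_j|\ge1/(20k)$.
- If $\theta_{j1}\theta_{j2}>0$, then (4) reads $\lambda_{2j}v_j=2B_l$. This is impossible when $\lambda_2=0$. Otherwise, Step 1 gives $|v_j|\ge1/(400\varepsilon\sqrt T)\ge1/(20\sqrt T)$.

By the choice of $m$, in both (a) and (b) we obtain $|w_l|\ge\sqrt T/(40k)$. Consequently,

$$\|e\|^2\ge0.4k\cdot\frac{k^2}{nT}\cdot\frac{T}{1600k^2}=\frac{k}{4000n}>\frac{\varepsilon^2k}{n}.$$

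This contradiction shows that $\mathcal R_1(\hat\theta)>\varepsilon^2k/n$, which proves both bounds.

Finally, a nonzero minimizer with the unsquared penalty $\lambda_2\|\theta\|$ satisfies the optimality conditions of (1) with quadratic parameter $\lambda_2/\|\hat\theta\|$, so it is already covered. The zero vector has minority risk $k/n$. ∎

## B Proofs for Section 5

Here $\tau=s/n\le s^{1/3}$. At level $k$, both estimators minimize

$$\tfrac12\|Y-X\theta\|^2+\sum_j\phi(\theta_j)+\tfrac k2\|\theta\|^2,$$

where $\phi(u)=k|u|$ for ElRep and $\phi(u)=\sqrt{1+k^2u^2}$ for smoothed ElRep. Both functions are even, convex and $k$-Lipschitz.

Let $\theta^0(z)$ be the unique minimizer when $Y$ is replaced by $z$. This map is odd. Write $\theta^0=\theta^0(Z)$ for the fit to pure noise, $X^j$ for column $j$, and $\mathbb P_Z,\mathbb E_Z$ for probability and expectation given $X$.

We use three standard facts about a Lipschitz function $f$ of a standard Gaussian vector (see Boucheron et al., 2013).

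- **Isoperimetry.** If $f$ is 1-Lipschitz with median zero, then $\mathbb P(f\ge h)\le\frac12e^{-h^2/2}$ for $h>0$.
- **Poincaré's inequality.** $\mathrm{Var}f\le\mathbb E\|\nabla f\|^2$.
- **Stein's identity.** $\mathbb E\,\partial_if(z)=\mathbb E\,z_if(z)$.

Bellec and Tsybakov (2017) apply isoperimetry to the prediction error of convex penalized estimators. Our first lemma combines it with symmetry to control individual coefficients.

**Lemma B.1.** *For every $X$, every $j$ and every $u>0$,*

$$\mathbb P_Z(|\theta^0_j|>u)\le\exp\Big(-u\phi'(u)-\frac{\phi'(u)^2}{2\|X^j\|^2}\Big).$$

*If $X^j=0$, then $\theta_j^0=0$.*

*Proof.* The last statement is immediate. Let $\ell=\phi'(u)$ and $E=\{z:\theta_j^0(z)>u\}$, and assume $E$ is nonempty. Take $z\in E$ and $z'\in-E$, with minimizers $\theta,\theta'$. Let $\delta=(z-X\theta)-(z'-X\theta')$.

The vector $X^\top\delta$ is a difference of subgradients of the separable penalty at $\theta$ and $\theta'$. Hence $(X^\top\delta)_i(\theta_i-\theta_i')\ge0$ for every $i$. Since $\theta_j>u$ and $\theta'_j<-u$, we also have $(X^\top\delta)_j\ge2\ell$. It follows that

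$$\|z-z'\|^2\ge\|\delta\|^2+2\langle X^\top\delta,\theta-\theta'\rangle\ge\frac{4\ell^2}{\|X^j\|^2}+8\ell u=:4h^2.$$

The function $f(z)=\frac12[\mathrm{dist}(z,-E)-\mathrm{dist}(z,E)]$ is odd, 1-Lipschitz, and at least $h$ on $E$. Isoperimetry gives $\mathbb P_Z(E\cup-E)\le e^{-h^2/2}$. ∎

**Lemma B.2.** *For every $X$, the following hold.*

*(a) For both estimators, $\mathbb E_Z\,\theta^0\theta^{0\top}\preceq I/(4k)$.*

*(b) For ElRep,*

$$\mathbb E_Z(\theta_j^0)^2\le2\min\Big\{\frac1{k^2},\frac{\|X^j\|^2}{k^4}\Big\},\qquad\mathbb E_Z\|X_t\theta^0\|^2\le\frac{\sqrt2\,\|X_t\|_{\rm F}\|X\|_{\rm F}}{k^2}.$$

*(c) For smoothed ElRep, $\mathbb E_Z\,\theta^0\theta^{0\top}\preceq CI/k^2$.*

*Proof.* For minimizers $\theta,\theta'$ at $z,z'$, monotonicity of subgradients gives

$$\|X(\theta-\theta')\|^2+k\|\theta-\theta'\|^2\le\langle z-z',X(\theta-\theta')\rangle.\tag{5}$$

(a) By (5), $k\|\theta-\theta'\|^2\le\|z-z'\|^2/4$. Apply Poincaré's inequality to $\langle v,\theta^0\rangle$, which has mean zero by oddness.

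(b) Integrating Lemma B.1 gives $\mathbb E_Z(\theta_j^0)^2\le2k^{-2}\exp(-k^2/(2\|X^j\|^2))$. The first claim follows because $e^{-1/(2x)}\le\min\{1,x\}$ for $x>0$.

Next let $F(z)=X\theta^0(z)$. By (5), the map $2F(z)-z$ is 1-Lipschitz. The gradient of its $i$-th coordinate therefore has norm at most 1 almost everywhere, which says that $\|\nabla F_i\|^2\le\partial_iF_i$. Poincaré's inequality and Stein's identity give $\mathbb E_ZF_i^2\le\mathbb E_Z[z_iF_i]$. Summing over the rows of domain $t$,

$$\mathbb E_Z\|X_t\theta^0\|^2\le\mathbb E_Z\langle X_t^\top Z_t,\theta^0\rangle\le\|X_t\|_{\rm F}\big(\mathbb E_Z\|\theta^0\|^2\big)^{1/2}.$$

By the first claim, $\mathbb E_Z\|\theta^0\|^2\le2\|X\|_{\rm F}^2/k^4$.

(c) Let $G=X^\top X$ and $\Lambda=\mathrm{diag}(\phi''(\theta^0_j)+k)$. By the implicit function theorem, $\theta^0$ has Jacobian $J=(G+\Lambda)^{-1}X^\top$, so

$$JJ^\top\preceq(G+\Lambda)^{-1}\preceq\Lambda^{-1}.$$

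Since $u\phi'(u)\ge ku-1$, Lemma B.1 gives $\mathbb P_Z(k|\theta_j^0|>x)\le e^{1-x}$. Thus

$$\mathbb E_Z\Lambda_{jj}^{-1}\le k^{-2}\,\mathbb E_Z\big(1+k^2(\theta_j^0)^2\big)^{3/2}\le C/k^2.$$

Poincaré's inequality, applied as in (a), completes the proof. ∎

The next lemma converts empirical errors into population errors at a cost independent of $T$ and $d$. It adapts the increment argument of Liaw et al. (2017) to rows with different covariances, using the method of mixtures of de la Peña et al. (2004).

Write $\|f\|_{\psi_2}=\inf\{r>0:\mathbb Ee^{f^2/r^2}\le2\}$. We need Talagrand's comparison theorem (Vershynin, 2018, Sections 8.5–8.6). Suppose a process on a bounded set $U\subset\mathbb R^d$ satisfies $\|F(v)-F(w)\|_{\psi_2}\le B\|v-w\|$. Then, with probability at least $1-2e^{-u}$,

$$\sup_{v,w\in U}|F(v)-F(w)|\le CB\Big(\mathbb E\sup_{v\in U}\langle g,v\rangle+\sqrt u\,\mathrm{diam}\,U\Big),\qquad g\sim\mathcal N(0,I).$$

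**Lemma B.3.** *Let $\kappa\ge0$ be the smallest number such that $n\sum_t\Sigma_t\preceq4X^\top X+\kappa I$. Then $\mathbb P(\kappa>C\rho^4\tau u)\le3e^{-u}$ for all $u\ge1$.*

*Proof.* Let $V(v)=\mathbb E\|Xv\|^2$ and $L=C_1\rho^4\tau u$, with $C_1$ a large absolute constant. Define

$$S=\{v:\|v\|\le1,\ V(v)=L\}.$$

It suffices to show that $\|Xv\|^2\ge L/4$ on $S$. Indeed, any unit vector either has $V(v)<L$ or can be scaled down into $S$, and in both cases $V(v)\le4\|Xv\|^2+L$. We may assume that $S$ is nonempty.

First, let $f,f'$ be possibly dependent variables with $\psi_2$ norms at most $\alpha,\beta$. For every real $\mu$,

$$\mathbb E\exp\big(\mu(ff'-\mathbb Eff')-C\mu^2\alpha^2(f'^2+\beta^2)\big)\le1.\tag{6}$$

For $|\mu|\alpha\beta\le c$, this follows from the usual moment generating function bound for the subexponential variable $ff'$. Otherwise, use $\mu ff'\le f^2/\alpha^2+\mu^2\alpha^2f'^2/4$, together with $|\mathbb Eff'|\le\alpha\beta$ and $\log2+|\mu|\alpha\beta\le C\mu^2\alpha^2\beta^2$.

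For $v,w\in S$, put

$$A=\|Xv\|^2-\|Xw\|^2,\qquad Q=4L+\|X(v+w)\|^2.$$

Then $\mathbb EA=0$ and $V(v+w)\le4L$. Apply (6) to $f=\langle x,v-w\rangle$ and $f'=\langle x,v+w\rangle$ for each row $x$, and multiply over the independent rows. With $\nu=C\rho^2\|v-w\|_\Sigma$, we get

$$\mathbb E\exp(\mu A-\mu^2\nu^2Q/2)\le1\quad\text{for all }\mu.$$

If $\nu=0$, then $A=0$ almost surely. Otherwise, averaging over $\mu\sim\mathcal N(0,1/(4L\nu^2))$ gives

$$\mathbb E\bigg[\sqrt{\frac{4L}{Q+4L}}\exp\Big(\frac{A^2}{2\nu^2(Q+4L)}\Big)\bigg]\le1.$$

The Cauchy–Schwarz inequality, with $\mathbb EQ\le8L$ and $Q+4L\le2Q$, now yields $\mathbb E\exp(A^2/(8\nu^2Q))\le3^{1/4}$.

Let $F(v)=(L+\|Xv\|^2)^{1/2}$. The triangle inequality gives $F(v)+F(w)\ge\sqrt Q$, so $|F(v)-F(w)|\le|A|/\sqrt Q$. Hence

$$\|F(v)-F(w)\|_{\psi_2}\le C\rho^2\|v-w\|_\Sigma.$$

The rows lie in the range of $\Sigma$, so we may apply the comparison theorem on $U=\Sigma^{1/2}S$. With probability at least $1-2e^{-u}$, the oscillation of $F$ on $S$ is at most $C\rho^2\sqrt{\tau u}\le0.1\sqrt L$.

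Finally, fix $v_0\in S$ and let $f_i=\langle x_i,v_0\rangle$ for each row $x_i$. Then $\sum_i\mathbb Ef_i^4\le C\rho^4\tau L$. Chernoff's bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives

$$\mathbb P(\|Xv_0\|^2\le L/2)\le\exp\Big(-\frac{L^2}{8\sum_i\mathbb Ef_i^4}\Big)\le e^{-u}.$$

Outside the two failure events, $F\ge\sqrt{1.5L}-0.1\sqrt L\ge\sqrt{1.25L}$ on $S$, as required. ∎

**Lemma B.4.** *For either estimator at any level $k\ge s^{1/3}$,*

$$n\,\mathbb E\mathcal R_{\rm wg}(\hat\theta)\le C_\rho k+2\mathcal V,\qquad\text{where }\mathcal V=n\,\mathbb E\max_t\|\theta^0\|_{\Sigma_t}^2.$$

*Proof.* Let $h=\hat\theta-\theta^*-\theta^0$. Subtracting the optimality conditions for $\hat\theta$ and $\theta^0$ gives

$$-X^\top Xh=q-q^0+k(h+\theta^*),$$

where $q,q^0$ are subgradients of $\sum_j\phi(\theta_j)$ at these two points. They satisfy $\langle q-q^0,\hat\theta-\theta^0\rangle\ge0$ and $\|q-q^0\|_\infty\le2k$. Taking the inner product with $h$,

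$$\|Xh\|^2+k\|h\|^2\le\langle q-q^0,\theta^*\rangle-k\langle\theta^*,h\rangle\le2k+\tfrac k2+\tfrac k2\|h\|^2.$$

Thus $\|Xh\|^2\le5k/2$ and $\|h\|^2\le5$, so $n\|h\|_{\Sigma_t}^2\le10k+5\kappa$ for all $t$. By Lemma B.3, $\mathbb E\kappa\le C_\rho\tau\le C_\rho k$. The claim follows from $\hat\theta-\theta^*=h+\theta^0$. ∎

For each upper bound, it remains to show that $\mathcal V\le C_\rho k$.

*Proof of Theorem 5.1.* If $T>s$, then $k=\sqrt s$, and Lemma B.2(a) gives

$$\mathcal V\le n\,\mathbb E\|\theta^0\|_\Sigma^2\le s/(4k)=k/4.$$

Now let $T\le s$, so that $k=T^{1/6}s^{1/3}$. Apply Lemma B.3 to each domain separately to get $n\Sigma_t\preceq4X_t^\top X_t+\kappa_tI$. A union bound gives

$$\big(\mathbb E\max_t\kappa_t^2\big)^{1/2}\le C_\rho\tau\log(2T).$$

Let $W=\max_t\|X_t\|_{\rm F}^2$. Summing subexponential norms over coordinates shows that each row satisfies $\mathbb E\exp(\|x\|^2/(C\rho^2\tau))\le2$. Hence $\mathbb E\exp(W/(C\rho^2\tau))\le T2^n$. Since $\log T\le\frac32\log n\le n$, it follows that $(\mathbb EW^2)^{1/2}\le C_\rho s$.

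By (5), each $\|X_t\theta^0(z)\|$ is 1-Lipschitz in $z$. Gaussian concentration and a union bound give

$$\mathbb E_Z\max_t\|X_t\theta^0\|^2\le2\max_t\mathbb E_Z\|X_t\theta^0\|^2+C\log(2T).$$

Combining these estimates with Lemma B.2(b) and $\|X\|_{\rm F}^2\le TW$,

$$\begin{aligned}\mathcal V&\le C\,\mathbb E\Big[\frac{\sqrt T\,W}{k^2}+\log(2T)+\frac{TW\max_t\kappa_t}{k^4}\Big]\\&\le C_\rho\Big[\frac{s\sqrt T}{k^2}+\log(2T)+\tau\log(2T)\frac{sT}{k^4}\Big].\end{aligned}$$

The first term equals $k$. The other two are at most $Ck$, because $\log(2T)\le CT^{1/6}$, $\tau\le s^{1/3}$, and $sT/k^4=(T/s)^{1/3}\le1$. ∎

*Proof of Proposition 5.2.* We have $\Sigma_t\preceq\gamma\,\mathrm{diag}(\Sigma)$ for all $t$. By Lemma B.2(b),

$$\mathcal V\le n\gamma\sum_j\Sigma_{jj}\,\mathbb E(\theta_j^0)^2\le2\gamma s/k^2=2k.\qquad∎$$

*Proof of Theorem 5.3.* With $k=s^{1/3}$, Lemma B.2(c) gives $\mathcal V\le n\,\mathbb E\|\theta^0\|_\Sigma^2\le Cs/k^2=Ck$. This proves the upper bound.

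The lower bound is a standard application of Assouad's method. Let $d=\lceil s^{1/3}\rceil$ and $p_1=\mathcal N(0,(\tau/d)I_d)$, and let the features vanish in all other domains. Draw $\theta^*$ uniformly from $\{\pm1/d\}^d$.

Changing one sign of $\theta^*$ changes the law of the data by Kullback–Leibler divergence $2s/d^3\le2$. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Any estimator therefore gets each sign wrong with probability at least $e^{-2}/4$. Each wrong sign contributes at least $\tau/d^3$ to $\mathcal R_1$. Averaging over $\theta^*$,

$$\mathbb E\mathcal R_1\ge\frac{e^{-2}\tau}{4d^2}\ge\frac{c\,s^{1/3}}{n},$$

so the same bound holds for some fixed $\theta^*$. ∎
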